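\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}

\title{On the Limits of Convolution-Augmented Sparse Attention:\\ A State--Width--Reads Law for Associative Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many sparse attention methods locate relevant tokens through summaries formed by pooling or convolving a cache. We determine, up to logarithmic factors, how much this can save on associative recall. Consider a model that processes $n$ key--value pairs with any number of recurrent layers having $s$ bits of state in total. It caches $d$ numbers per position and shares $S$ bits of landmarks among all positions. It answers a query with $R$ adaptive one-bit reads of arbitrary linear combinations of the cache. We prove that, at logarithmic precision, recall on random contexts requires
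\[
S+(s+1)\,d\,R=\widetilde\Omega(n).
\]
The bound is unconditional. It holds for all learned embeddings, all filters, and all search strategies, including those that choose their filters after seeing the query. A construction with a single comb filter matches it along the whole tradeoff. Thus long convolution reduces the number of reads by a factor of the cache width and no more, and the smallest common budget for the four resources is $\widetilde\Theta(n^{1/3})$. The proof splits the cache into additive shares and studies a reversible random walk on them.
\end{abstract}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Available mechanisms & Tradeoff & Best common budget & Lower bound\\
\midrule
Recurrence & $s\approx n$ & $n$ & \cite{based,jelassi}\\
Recurrence, sparse reads & $sR\approx n$ & $n^{1/2}$ & Proposition \ref{prop local}\\
Long convolution, sparse reads & $dR\approx n$ & $n^{1/2}$ & Theorem \ref{thm main}\\
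Recurrence, long convolution, sparse reads & $sdR\approx n$ & $n^{1/3}$ & Theorem \ref{thm main}\\
\bottomrule
\end{tabular}
\caption{\small The cost of recall from $n$ pairs, up to logarithmic factors. The last three rows are attained in Section \ref{sec upper}.}
\end{table}

\section{Introduction}

One attention layer with a short convolution solves associative recall (AR) \cite{cat}, but it scores every position of the context. Recurrent models avoid this cost, but their state must then grow linearly with the context \cite{based,jelassi}. Landmark and hierarchical sparse attention try to escape both costs \cite{landmark,moba,nsa,zha}. They keep the entire cache and consult a small part of it, guided by summaries.

Li, Zhang, Huang and Oymak \cite{cat} asked how far convolution can substitute for dense attention. Their Landmark Convolutional Attention (LCAT) sums the keys in each of $\bar L$ blocks of length $B$ and retrieves the block with the best score. For Gaussian embeddings of unit scale, they found a sharp threshold at dimension $d\approx2B\log\bar L$. They interpreted $d\bar L$ as a recall capacity that must reach the context length. At this threshold, scoring the landmarks still takes linear time.

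It was left open whether this obstacle is inherent. Learned embeddings might pool much better than Gaussian ones. A query might search through many scales of summaries and read very few at each. A deep recurrent backbone might arrange the cache so that such a search succeeds. Memory lower bounds exclude none of these options, since the cache may contain the whole context. Nor is the task itself hard, since a hash table solves it with a constant number of accesses.

We settle these questions in a model that allows all three options at once. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that beating blind guessing by a constant requires $S+(s+1)dR=\widetilde\Omega(n)$ (Theorem \ref{thm main}). The features may be arbitrary nonlinear functions computed by a finite-state backbone of any depth. The filters may have arbitrary real coefficients and may depend on the query and on earlier reads. In particular, with polylogarithmic state and width, nearly linearly many reads are needed.
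\item We show that this cost cannot be amortized over successive queries until nearly $n$ bits have been read in total (Corollary \ref{cor mq}).
\item We match the bound for every state size and every width above a constant, using one scan and one convolution (Theorem \ref{thm upper}). Without convolution the optimal tradeoff is $(s+1)R\approx n$, whatever the width (Proposition \ref{prop local}). The benefit of convolution is therefore a factor of $d$, up to logarithms.
\end{itemize}

\section{Related Works}

\noindent\textbf{Memory and recall.} The bounds of \cite{based,jelassi} concern models that retain only a bounded state. Cooper et al.\ \cite{cooper} separate hybrid models from state-space models and sliding-window transformers in terms of working memory. In our setting the whole context may be retained, and the scarce resource is access to it.

\smallskip
\noindent\textbf{Limits of sparse attention.} The analyses in \cite{cat,xiao} treat block pooling under a statistical model of the embeddings. The closest lower bound is due to Ye et al.\ \cite{ye}. They show that single-layer block-sparse attention needs summaries of $\Omega(B\log n)$ bits to solve 2-Sum. Their model has one fixed summary per block and one round of selection, and their bound corresponds to our term $S$. Theorem \ref{thm main} also permits unlimited families of overlapping summaries, of which the query reads only those it chooses.

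Ding \cite{ding} proves average-case bounds for multilayer top-$k$ attention on Andreev's function. His indexers score all pairs of positions, so recall is easy in that model, which is incomparable to ours. Haverbeck et al.\ \cite{haverbeck} prove conditional hardness of finding heavy attention entries after preprocessing. Lufkin et al.\ \cite{zha} build a tree indexer for natural text and remark informally that random contexts should require full attention.

\smallskip
\noindent\textbf{Adaptive linear measurements.} Lower bounds for adaptive sensing \cite{acd,pw} choose a Gaussian noise distribution. Here the architect chooses the embedding, and hence the noise. Chawin, Haitner and Mazor \cite{chm} use set disjointness to rule out efficient function inversion from advice that is linear in the function table. Our simulation of linear reads by two players with additive shares is in the same spirit. An arbitrary nonlinear embedding, however, need not contain the short additive relations on which a direct reduction relies.

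\smallskip
\noindent\textbf{Proof techniques.} We use the conditional information method and a Hellinger inequality of Bar-Yossef et al.\ \cite{bjks}. Andoni, Jayram and P\u{a}tra\c{s}cu \cite{ajp} combined that method with Poincar\'e inequalities. We also use the Markov type of Hilbert space \cite{ball} and the entropy method for random walks \cite{kv,bdky}. Our new step is to apply the last two tools to a walk generated by the model's own features. The upper bound adapts invertible Bloom lookup tables \cite{iblt}.

\section{Problem Setup}

Logarithms and entropies are in base two, and $[n]=\{1,\dots,n\}$ with $n\geq2$. The causal convolution of a filter $F$ with a sequence $Z$ is $(F*Z)_t=\sum_{i\geq0}F_iZ_{t-i}$, with zero padding. A tilde on asymptotic notation hides powers of $\log n$.

\subsection{Associative Recall on Random Contexts}

\begin{definition}[Random AR]
Let $\mu$ be a distribution on a finite set of key--value pairs. The context $X=(x_1,\dots,x_n)$ consists of independent samples from $\mu$. An index $t_\star\in[n]$ is drawn uniformly and independently. After the context, the model receives the key of $x_{t_\star}$ and must output its value. Its success probability is $\Acc$. The best accuracy without access to the context is
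\[
\Acc_0=\sum_{\mathrm{key}}\max_{\mathrm{value}}\mu(\mathrm{key},\mathrm{value}).
\]
\end{definition}

In the \emph{standard instance}, keys are uniform on $[n^3]$. Values are independent of the keys and uniform on a set of size between $2$ and $n$. Then $\Acc_0\leq1/2$, and all keys are distinct with probability at least $1-1/n$. Keys may also be $N$-grams, as in \cite{cat}. We treat one pair as one position. For a token-level model, this multiplies the cache width by the number of tokens per pair.

\subsection{Convolution-Augmented Sparse Attention}

The \emph{cache} $Z$ is an array of integers in $\{0,\dots,2^p-1\}$, with one row per position and $p\geq1$. A \emph{read} specifies a real array $A$ and a real number $\theta$, and returns the bit
\[
\one\{\langle A,Z\rangle\geq\theta\}.
\]
Signed fixed-point features are covered by absorbing their scale and offset into $A$ and $\theta$.

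\begin{definition}[Sparse hybrid]\label{def hybrid}
A sparse hybrid maintains a cache and a \emph{record}, both initially empty. Before seeing the query, it performs a fixed finite sequence of operations of two kinds, interleaved in any order.
\begin{itemize}[leftmargin=*]
\item A \textbf{scan} traverses the positions in either direction with a state of $s_\ell$ bits, starting from a fixed state. At position $t$ it updates its state and adds $d_\ell$ entries to row $t$ of the cache. Both are arbitrary functions of $t$, $x_t$, its current state, the record, and the states and entries produced at position $t$ by earlier scans. Its final state is appended to the record.
\item A \textbf{landmark read} is a read of the current cache, chosen as a function of the record. Its outcome is appended to the record.
\end{itemize}
The model then receives the query and the record, makes $R\geq1$ adaptive reads, and outputs a value. Its \emph{state size} is $s=\sum_\ell s_\ell$, its \emph{width} is $d=\sum_\ell d_\ell\geq1$, and $S$ is its number of landmark reads. A randomized hybrid is a distribution over hybrids with these parameters.
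\end{definition}

Computation is free in this definition. Familiar components are accounted for as follows.

\smallskip
\noindent$\bullet$ \textbf{Backbone.} A finite-precision stack of short convolutions, sliding-window attention, state-space layers and linear attention is a scan. Embeddings, positional encodings, normalization and MLPs are absorbed into its arbitrary functions.

\smallskip
\noindent$\bullet$ \textbf{Attention to landmarks.} Any layer may subsample an arbitrary long convolution and let every position attend to all the resulting landmarks. The cost in $S$ is the number of bits in the landmarks.

\smallskip
\noindent$\bullet$ \textbf{Sparse retrieval.} A score $q^\top(F*Z)_t$ is linear in $Z$, including when $F$ is channel-wise or matrix-valued. Comparing two scores takes one read. Obtaining a score or a coordinate to $r$ bits takes $r$ reads. For example, LCAT with hard local attention has $s=S=0$ and $R=O(\bar L+B+dp)$, where the last term pays for reading the retrieved value. Beam search, several retrieval layers at the query position, and chain of thought are all covered by counting their reads.

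\section{Provable Limits of Convolution-Augmented Sparse Attention}

\begin{theorem}[State--width--reads law]\label{thm main}
There is an absolute constant $C$ such that the following holds. For every $\mu$ and every sparse hybrid, possibly randomized,
\[
\sqrt{\Acc}\leq\sqrt{\Acc_0}+C\left(\frac{\lambda S}{n}\right)^{1/2}+C\left(\frac{\lambda(p+\log n)\,(s+1)\,d\,R}{n}\right)^{1/6},
\]
where $\lambda=\log(2ndp)$.
\end{theorem}

The bound does not depend on the vocabulary size, the number of scans, or the precision of the filters. For $p=O(\log n)$, any constant improvement over $\Acc_0$ requires
\begin{equation}\label{eq law}
S+(s+1)dR=\Omega(n/\log^2n).
\end{equation}
Taking $s=S=0$ establishes the capacity principle of \cite{cat}, up to logarithms, for all embeddings and filters. The number of landmarks that exist is replaced by the number of reads actually made. Note also that $S$ enters additively. A supply of $o(n/\log n)$ landmark bits does not relax the requirement on $(s+1)dR$, however it is processed.

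\smallskip
\noindent\textbf{Proof idea.} Counting shows that a few fixed summaries cannot serve all queries. The difficulty is that each query may choose its own summaries. We give two players random shares whose difference is the cache, so that each read costs them little communication. We then cut the context into blocks of length $B\approx s+1$. In one block, we repeatedly hold one player's share fixed and resample the other's. This is a reversible random walk whose edges correspond to possible contents of the block.

Two facts about the walk drive the proof. First, for a query independent of the context, the law of the transcript changes slowly. After $k$ steps its squared Hellinger displacement is about $kRB/n$. Second, the walk has polynomial growth in dimension $Bd$. After $k\approx dp$ steps, its endpoints therefore reveal little about any one pair on its first edge.

Now start from the edge that contains the queried pair. By the second fact, each of its two neighboring edges, viewed together with a distant edge, looks independent of the query. By the first fact, both neighbors then induce almost the same transcript law as that distant edge. The rectangle structure of protocols transfers this law to the edge between them. So the model cannot detect the queried pair unless $kRB\gtrsim n$. The full proof is in Appendix \ref{app main}.

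\smallskip
\noindent\textbf{Multiple queries.} One might hope that early queries reveal enough about the cache to make later ones cheap.

\begin{corollary}[No early amortization]\label{cor mq}
Suppose a pair can be encoded in $p$ bits. Draw $N$ query indices independently and uniformly. Suppose each query is answered with $R$ reads before the next is revealed, with unlimited memory between queries. Then the accuracy on each query obeys Theorem \ref{thm main}, with $d$ replaced by $d+1$ and $S$ by $S+N(R+p)$.
\end{corollary}

\section{Benefits of Long Convolution: A Matching Construction}\label{sec upper}

\begin{theorem}[Comb-filter retrieval]\label{thm upper}
Suppose a pair is encoded by $\nu\geq1$ bits, split into a key and a value. Let $\eta\in(0,1)$, $s\geq0$, $d\geq6/\eta$ and $p\geq\nu+\log n$. There is a randomized sparse hybrid with one causal scan, state size at most $s$, width at most $d$, $S=0$, and
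\[
R\leq3\lceil\nu+\log n\rceil\left(1+\frac{48\,\nu n}{\eta(s+1)d}\right)
\]
with the following guarantee. For every context and every key occurring in it exactly once, it returns the associated value with probability at least $1-\eta$. Every read inspects one coordinate of $F*Z$, for a single fixed causal filter $F$ with coefficients in $\{0,1\}$.
\end{theorem}

On the standard instance, this gives accuracy $0.9$ with
\[
R=O\left(\log n+\frac{n\log^2n}{(s+1)d}\right)
\]
for every $s$, every $d\geq120$ and large $n$. Alternatively, $S=O(n\log n)$ landmark reads copy the context into the record. Hence both terms of \eqref{eq law} are tight up to logarithmic factors.

The scan arranges each block of $B$ pairs into a hash table spread over $B$ rows. Such a table has room for order $Bd$ pairs, so it is mostly empty. The comb filter adds up order $d$ consecutive tables, and the query probes one cell in each sum.

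The construction is also efficient in arithmetic. For fixed $\eta$, it takes $O(B+d)$ word operations per position and $O(B+n/(Bd))$ per query. Both are $O(n^{1/3})$ when $B\approx d\approx n^{1/3}$. When $B=1$ there is no state, and $F$ is the box filter of \cite{cat}. That filter therefore supports recall in $O(\sqrt n)$ operations per position and per query, once the embeddings are sparse.

To isolate the contribution of convolution, we compare with models that cannot mix positions within a read.

\begin{proposition}[Without convolution]\label{prop local}
Suppose every read involves a single row of the cache, and the query inspects at most $R\geq1$ rows. Then, for all $d$ and $p$,
\[
\sqrt{\Acc}\leq\sqrt{\Acc_0}+\left(\frac Sn\right)^{1/2}+3\left(\frac{(s+1)R}{n}\right)^{1/4}.
\]
\end{proposition}

The construction of Theorem \ref{thm upper} with the filter omitted attains $(s+1)R=\widetilde O(n)$ for $s\leq n$. The proposition also covers nonlinear tree indexers. Consider a tree over contiguous intervals with height $h$ and fan-out $f$. Each leaf stores $w$ bits computed from its pair, and each other node stores $w$ bits computed from its children. A scan with $O(fhw)$ bits of state builds this tree. Any search that improves on $\Acc_0$ by a constant must therefore visit $\Omega(n/(fhw))$ nodes.

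\section{Discussion}

For recall on random contexts, recurrent state, cache width and reads multiply, and their product must nearly reach the context length unless the landmarks already do. Within Definition \ref{def hybrid}, no choice of embedding, filter or hierarchy changes this. Larger savings must come from structure in the data or from a different way of writing the cache, such as choosing the write address from the content.

\smallskip
\noindent\textbf{Limitations and future work.} Context positions in our model use recurrence and shared landmarks, but do not perform their own sparse retrieval. Some restriction of this kind is necessary: if each position could fetch $B$ earlier pairs, our construction would need no state. We also do not cover networks that apply a nonlinearity to a non-recurrent long convolution at every position and then pool again. Finding the tradeoff for these deeper models is open. Finally, the cache must have finite precision, the bounds differ by a factor $O(\log^4n)$ on the standard instance, and we do not claim that the exponent $1/6$ is optimal.

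\appendix

\section{Proof of Theorem \ref{thm main}}\label{app main}

\subsection{Preliminaries}\label{app prelim}

Fix the model's randomness so that its accuracy is at least $\Acc$. Say that the model \emph{accepts} a pair $x$ if, given the key of $x$, it outputs the value of $x$. Let $x'\sim\mu$ be independent of everything else. The model accepts $x_{t_\star}$ with probability at least $\Acc$, and accepts $x'$ with probability at most $\Acc_0$.

Let $B,k\in[n]$ be parameters. Cut the positions into $m=\lceil n/B\rceil\leq2n/B$ consecutive blocks of lengths $B_j\leq B$. Let $Y_1,\dots,Y_m$ be their contents, and let $J$ be the block containing $t_\star$.

For a distribution $P$ on a finite set, $\sqrt P$ is a unit vector in Euclidean space. We use the standard inequality
\begin{equation}\label{eq kl}
\|\sqrt P-\sqrt Q\|^2\leq\mathrm{KL}(P\|Q).
\end{equation}
The first lemma replaces the queried pair by an independent one.

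\begin{lemma}[Decoupling]\label{lem dec}
Let $U_1,\dots,U_m$ be finite random variables such that $(X,U_1,\dots,U_m)$ is independent of $t_\star$. Suppose $\sum_jI(Y_j;U_j)\leq n\gamma^2$. Then every real function $f$ satisfies
\[
\big(\E f(x_{t_\star},J,U_J)^2\big)^{1/2}\leq\big(\E f(x',J,U_J)^2\big)^{1/2}+\gamma\|f\|_\infty.
\]
\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the laws of $(x_{t_\star},t_\star,U_J)$ and $(x',t_\star,U_J)$. Since the pairs in a block are independent,
\[
\mathrm{KL}(P\|Q)=\frac1n\sum_j\sum_{t\in\text{block }j}I(x_t;U_j)\leq\frac1n\sum_jI(Y_j;U_j)\leq\gamma^2.
\]
Now apply \eqref{eq kl} and $\|f\sqrt P\|\leq\|f\sqrt Q\|+\|f\|_\infty\|\sqrt P-\sqrt Q\|$.
\end{proof}

\subsection{Simulating Reads with Additive Shares}

We may assume $S,R\leq n$, since otherwise the theorem is trivial. We use the following result of Nisan \cite{nisan}: two players holding $N$-bit integers can decide whether the first is at least the second, with error at most $\epsilon<1/2$, using public coins and $O(\log(N/\epsilon))$ bits of communication.

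Let $M=n^2d2^p$. Alice holds a uniform array $\ab\in\mathbb Z_M^{n\times d}$, independent of $(X,t_\star)$. A referee runs the scans. Whenever a scan writes cache entries, Bob receives the corresponding coordinates of
\[
\bb=\ab+Z\pmod M.
\]
To perform a read $(A,\theta)$, the players regard their entries as integers in $\{0,\dots,M-1\}$ and test whether
\[
\langle A,\bb\rangle-\theta\geq\langle A,\ab\rangle.
\]
Both sides lie in a commonly known set of at most $2M^{nd}$ reals. The players replace them by their ranks in this set and run Nisan's protocol with error $n^{-2}$. Including an announcement of the outcome, this takes a fixed number of bits, at most $c\lambda$ for an absolute constant $c$. All subsequent operations use the announced outcome, whether or not it is correct.

Fix a context and a query. With probability at least $1-nd2^p/M=1-1/n$, adding the true cache to $\ab$ causes no wraparound. In that case the simulation follows the true run until a comparison protocol errs. Its output is therefore different with probability at most $1/n+(S+R)/n^2\leq3/n$. By averaging, we can fix the public coins so that the two disagreement probabilities, for $x_{t_\star}$ and for $x'$, sum to at most $6/n$.

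From now on we consider only this simulation, whose protocols are deterministic. Its acceptance probabilities $p_1$ on $x_{t_\star}$ and $p_0$ on $x'$ satisfy
\begin{equation}\label{eq sim}
p_1\geq\Acc-6/n,\qquad p_0\leq\Acc_0+6/n.
\end{equation}

Let $E$ consist of the transcripts of all landmark reads and the state with which each scan leaves each block. It determines the record, and
\[
H(E)\leq ms+c\lambda S.
\]
Moreover, $(E,Y_j)$ determines the cache rows of block $j$. For a pair $x$, let $\Pi_x$ be the transcript of the query phase on the key of $x$. It has at most $c\lambda R$ bits, and acceptance is a function of $(x,E,\Pi_x)$.

Let $\ab_j,\bb_j$ be the rows of $\ab,\bb$ in block $j$. We call them \emph{shares}, and regard each as labeled by its owner. Using independent fair coins, let $W_j$ be one of these two shares and $W_j'$ the other. Write $W=(W_1,\dots,W_m)$ and define the \emph{environment} of block $j$ as
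\[
\Omega_j=\big(E,\ (W_i)_{i\neq j},\ Y_{<j}\big).
\]

\begin{lemma}[Information budgets]\label{lem info}
We have
\[
\sum_jI(Y_j;\Omega_j,W_j)\leq ms+c\lambda S,
\]
and, for every fixed pair $x$,
\[
\sum_jI(Y_j;\Pi_x\mid\Omega_j,W_j)\leq c\lambda R.
\]
\end{lemma}
\begin{proof}
Fix $X$ and the fair coins. The coordinates of $W$ belonging to a given scan equal those of $\ab$ plus a shift. This shift depends only on coordinates of $\ab$ belonging to earlier scans. Hence $\ab\mapsto W$ is a bijection, and the entries of $W$ are uniform. It follows that $W$, with its labels, is independent of $X$.

The blocks are independent, so $I(Y_j;\Omega_j,W_j)=I(Y_j;E\mid W,Y_{<j})$. By the chain rule, the first sum is $I(X;E\mid W)\leq H(E)$. The second is $I(X;\Pi_x\mid E,W)\leq H(\Pi_x)$.
\end{proof}

\begin{lemma}[Rectangle structure]\label{lem rect}
Fix $j$, a pair $x$, and a value $\omega$ of $\Omega_j$ with positive probability. There are nonnegative functions $u,v$ such that
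\[
P_{\alpha,\beta}(\tau)=u(\tau,\alpha)\,v(\tau,\beta)
\]
has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is a probability distribution in $\tau$ whenever $\alpha$ is in the support of $\ab_j$ given $\omega$ and $\beta$ is in the support of $\bb_j$ given $\omega$. The two need not occur together.
\item It is the law of $\Pi_x$ given $(\Omega_j,Y_j,\ab_j,\bb_j)=(\omega,y_j,\alpha,\beta)$, whenever this event has positive probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e$ be the value of $E$ in $\omega$. Run the scans on a candidate content $y_i$ of block $i$, taking their entry states and the record from $e$. Set $K_i(y_i,a_i,b_i)=1$ if this produces the exit states in $e$ and the cache rows $b_i-a_i$ modulo $M$. Otherwise set it to zero.

Let $\Ac$ be the set of arrays for which each of Alice's messages in $e$ is the one she would send after the preceding history. Define $\Bc$ likewise for Bob. The run on $(X,\ab)=(y,a)$ produces $\bb=b$ and $E=e$ if and only if
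\[
a\in\Ac,\qquad b\in\Bc,\qquad K_i(y_i,a_i,b_i)=1\ \text{ for all }i.
\]
Necessity is immediate. For sufficiency, suppose inductively that the run agrees with $(b,e)$ before some operation. If that operation is a scan, the conditions on the $K_i$ force agreement block by block. If it is a read, the conditions $a\in\Ac$ and $b\in\Bc$ force agreement message by message.

Given $(e,x)$, the query phase is a deterministic protocol defined on all pairs of arrays. Its transcripts partition $\Ac\times\Bc$ into rectangles $\Ac_\tau\times\Bc_\tau$. Thus
\begin{align*}
&\Pro(X=y,\ \ab=a,\ \bb=b,\ E=e,\ \Pi_x=\tau)\\
&\qquad=M^{-nd}\,\one\{a\in\Ac_\tau\}\,\one\{b\in\Bc_\tau\}\prod_i\Pro(Y_i=y_i)K_i(y_i,a_i,b_i).
\end{align*}
Fix $y_j$, $a_j=\alpha$, $b_j=\beta$, and the data in $\omega$. Sum over $y_{>j}$. For each $i\neq j$, one share is specified by $\omega$, so the factor of block $i$ is now a function of the other share alone. That share belongs to one player. The sum over the unspecified shares therefore factorizes, and
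\[
\Pro(\Omega_j=\omega,\ Y_j=y_j,\ \ab_j=\alpha,\ \bb_j=\beta,\ \Pi_x=\tau)=\kappa(y_j,\alpha,\beta)f_\tau(\alpha)g_\tau(\beta).
\]
Here $\kappa$ is a constant times the factor of block $j$, and $f_\tau,g_\tau$ are the sums over Alice's and Bob's unspecified shares.

Define $f,g$ by the same sums with $\Ac,\Bc$ in place of $\Ac_\tau,\Bc_\tau$. Since the rectangles form a partition,
\[
\sum_\tau f_\tau(\alpha)g_\tau(\beta)=f(\alpha)g(\beta)\qquad\text{for all }\alpha,\beta.
\]
The functions $f,g$ are positive on the respective conditional supports. Taking $u=f_\tau/f$ and $v=g_\tau/g$ there proves both claims.
\end{proof}

\subsection{A Random Walk on Shares}

Fix a block $j$. The fair coin of this block is independent of $(\Omega_j,Y_j,\ab_j,\bb_j)$. So exchanging $W_j$ and $W_j'$ preserves their joint law with $(\Omega_j,Y_j)$. In particular, given $\Omega_j$, the conditional law of $W_j'$ given $W_j$ is a reversible Markov kernel $\mathsf Q$.

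Set $V_0=W_j$ and $V_1=W_j'$. With fresh randomness, run $\mathsf Q$ from $V_1$ to obtain $V_2,\dots,V_{k+1}$, and run one step from $V_0$ to obtain $V_{-1}$. Given $\Omega_j$, the sequence
\[
V_{-1},V_0,V_1,\dots,V_{k+1}
\]
is a stationary reversible Markov chain. It alternates between Alice's shares and Bob's shares, and it does not depend on the query.

If the edge $\{V_t,V_{t+1}\}$ consists of Alice's share $\alpha$ and Bob's share $\beta$, define
\[
\psi_t=\sqrt{P_{\alpha,\beta}}.
\]
This unit vector is a function of $(x,j,\Omega_j,V_t,V_{t+1})$. Its entries are nonnegative, so two such vectors are at distance at most $\sqrt2$.

\begin{lemma}[The transcript changes slowly]\label{lem slow}
For every fixed pair $x$ and $t\in\{-1,1\}$,
\[
\sum_j\E\|\psi_t-\psi_k\|^2\leq16kc\lambda R.
\]
\end{lemma}
\begin{proof}
Put $\epsilon_j=I(Y_j;\Pi_x\mid\Omega_j,V_0)$. Let $\phi(\xi)$ be the square root of the law of $\Pi_x$ given $\Omega_j$ and $V_0=\xi$. The triple $(\Omega_j,V_0,Y_j)$ determines $V_1$. By Lemma \ref{lem rect}(b), the law of $\Pi_x$ given this triple has square root $\psi_0$. Hence \eqref{eq kl} gives
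\[
\E\|\psi_0-\phi(V_0)\|^2\leq\epsilon_j.
\]
By reversibility and stationarity, the same bound holds for every edge and either of its endpoints. In particular, $\E\|\phi(V_1)-\phi(V_0)\|^2\leq4\epsilon_j$.

Condition on $\Omega_j$. The kernel $\mathsf Q$ is self-adjoint for the stationary inner product, and its eigenvalues $z\in[-1,1]$ satisfy $1-z^r\leq r(1-z)$. Every real function $f$ therefore obeys the Markov type inequality
\[
\E\big(f(V_r)-f(V_0)\big)^2=2\langle f,(1-\mathsf Q^r)f\rangle\leq r\,\E\big(f(V_1)-f(V_0)\big)^2.
\]
Summing over the coordinates of $\phi$ and averaging over $\Omega_j$ gives $\E\|\phi(V_r)-\phi(V_0)\|^2\leq4r\epsilon_j$.

Edge $-1$ has endpoint $V_0$, edge $1$ has endpoint $V_1$, and edge $k$ has endpoint $V_k$. The triangle inequality now yields
\[
\big(\E\|\psi_t-\psi_k\|^2\big)^{1/2}\leq2\sqrt{\epsilon_j}+2\sqrt{k\epsilon_j}\leq4\sqrt{k\epsilon_j}.
\]
Square, sum over $j$, and apply Lemma \ref{lem info}.
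\end{proof}

\begin{lemma}[The walk forgets the block]\label{lem forget}
Define $\gamma>0$ by
\[
\gamma^2=\frac{ms+c\lambda S}{n}+\frac{d(p+\log k)}{k}.
\]
For $t\in\{-1,1\}$, let $U_j^t=(\Omega_j,V_t,V_{t+1},V_k,V_{k+1})$, using the walk of block $j$. Then
\[
\sum_jI(Y_j;U_j^t)\leq n\gamma^2.
\]
\end{lemma}
\begin{proof}
The variable $U_j^1$ is generated from $(\Omega_j,V_1)$ with fresh randomness. By exchangeability,
\[
I(Y_j;U_j^1)=I(Y_j;\Omega_j,V_1)=I(Y_j;\Omega_j,V_0).
\]
Lemma \ref{lem info} settles this case.

Similarly, $U_j^{-1}$ is generated from $(\Omega_j,V_0,V_k)$ with fresh randomness. Also, $V_k$ is independent of $Y_j$ given $(\Omega_j,V_0,V_1)$. Therefore
\begin{equation}\label{eq split}
I(Y_j;U_j^{-1})\leq I(Y_j;\Omega_j,V_0)+I(V_1;V_k\mid\Omega_j,V_0).
\end{equation}
Let $h_r=H(V_r\mid\Omega_j,V_0)$, so that $h_0=0$. The Markov property and stationarity give
\[
I(V_1;V_r\mid\Omega_j,V_0)=h_r-h_{r-1}\qquad(r\geq1).
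\]
The left side is nonincreasing in $r$ by data processing. So the last term of \eqref{eq split} is at most $h_k/k$.

Modulo $M$, the difference $V_k-V_0$ is an alternating sum of $k$ arrays with entries in $\{0,\dots,2^p-1\}$. The owner of $V_0$ determines the signs and the owner of $V_k$. Each of the $B_jd$ coordinates thus has at most $k2^p$ possible values, and
\[
h_k\leq B_jd(p+\log k).
\]
Sum \eqref{eq split} over $j$, using $\sum_jB_j=n$ and Lemma \ref{lem info}.
\end{proof}

The last lemma is a form of the Hellinger inequality of \cite{bjks}.

\begin{lemma}[An edge is controlled by its neighbors]\label{lem z}
For every pair $x$, almost surely,
\[
\|\psi_0-\psi_{-1}\|\leq\sqrt2\,\|\psi_1-\psi_{-1}\|.
\]
\end{lemma}
\begin{proof}
By symmetry, suppose Alice owns $V_0$. Write $(V_{-1},V_0,V_1,V_2)=(\beta',\alpha,\beta,\alpha')$. By the inequality of arithmetic and geometric means,
\begin{align*}
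\langle\psi_{-1},\psi_1\rangle
&=\sum_\tau\sqrt{u(\tau,\alpha)u(\tau,\alpha')}\sqrt{v(\tau,\beta)v(\tau,\beta')}\\
&\leq\tfrac12\big\langle\sqrt{P_{\alpha,\beta}},\sqrt{P_{\alpha,\beta'}}\big\rangle+\tfrac12\big\langle\sqrt{P_{\alpha',\beta}},\sqrt{P_{\alpha',\beta'}}\big\rangle\\
&\leq\tfrac12\langle\psi_0,\psi_{-1}\rangle+\tfrac12.
\end{align*}
The last step uses Lemma \ref{lem rect}(a). The claim follows because unit vectors satisfy $\|\psi-\psi'\|^2=2-2\langle\psi,\psi'\rangle$.
\end{proof}

\subsection{Concluding the Proof}

Generate the walks of all blocks independently of $(t_\star,x')$. Consider a random vector $G$ indexed by a pair $x$ and a block $j$. Write $\|G\|_\star$ for $(\E\|G\|^2)^{1/2}$ evaluated at $(x,j)=(x_{t_\star},J)$, and $\|G\|_\circ$ for the same quantity at $(x',J)$. Both satisfy the triangle inequality.

Put $\rho^2=16kBc\lambda R/n$. Since $\Pro(J=j)\leq B/n$, Lemma \ref{lem slow} gives $\|\psi_t-\psi_k\|_\circ\leq\rho$ for $t\in\{-1,1\}$. The distance $\|\psi_t-\psi_k\|$ is a function of $(x,j,U_j^t)$ bounded by $\sqrt2$. Lemmas \ref{lem dec} and \ref{lem forget} therefore give
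\[
\|\psi_t-\psi_k\|_\star\leq\rho+\sqrt2\gamma\qquad(t\in\{-1,1\}).
\]
By Lemma \ref{lem z} and the triangle inequality through $\psi_k$,
\begin{equation}\label{eq edge}
\|\psi_0-\psi_{-1}\|_\star\leq2\sqrt2\rho+4\gamma.
\end{equation}

Let $\Lambda$ be the coordinate projection onto accepting transcripts, which depends only on $(x,E)$. Lemma \ref{lem rect}(b) conditions on all of $Y_j$, so it applies when $x$ is taken from $Y_j$. Together with stationarity, it shows that
\[
\sqrt{p_1}=\|\Lambda\psi_0\|_\star,\qquad\sqrt{p_0}=\|\Lambda\psi_0\|_\circ=\|\Lambda\psi_{-1}\|_\circ.
\]
The norm $\|\Lambda\psi_{-1}\|$ is a function of $(x,j,U_j^{-1})$ bounded by $1$. Lemmas \ref{lem dec} and \ref{lem forget} give $\|\Lambda\psi_{-1}\|_\star\leq\sqrt{p_0}+\gamma$. Combining this with \eqref{eq edge},
\begin{equation}\label{eq final}
\sqrt{p_1}\leq\sqrt{p_0}+5\gamma+3\rho.
\end{equation}

It remains to choose $B$ and $k$. Set
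\[
w=d(p+\log n),\qquad\Gamma=\frac{\lambda(s+1)wR}{n}.
\]
The theorem is trivial if $\Gamma>1$. Otherwise let
\[
\delta=\Gamma^{1/3},\qquad B=\lceil(s+1)/\delta\rceil,\qquad k=\lceil w/\delta\rceil.
\]
Since $\delta\geq\Gamma\geq(s+1)w/n$, both $B$ and $k$ lie in $[n]$. Using $m\leq2n/B$, we obtain
\[
\gamma^2\leq3\delta+\frac{c\lambda S}{n},\qquad\rho^2\leq\frac{64c\,\Gamma}{\delta^2}=64c\,\delta.
\]
Substitute these bounds and \eqref{eq sim} into \eqref{eq final}. The simulation error contributes $O(n^{-1/2})$, which is $O(\Gamma^{1/6})$ because $\Gamma\geq1/n$. This proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor mq}}

Consider the $i$th query. Treat the first $i-1$ query indices as internal randomness of the model. They are independent of the context and of the $i$th index. Add a stateless scan that copies each pair into one extra cache entry.

For each earlier index in turn, recover its pair with $p$ landmark reads by binary search. Then simulate the $R$ reads made for that query as landmark reads. The record now determines everything the original model remembers. This is a randomized sparse hybrid of width $d+1$ with at most $S+N(R+p)$ landmark reads. Its accuracy equals that of the original model on the $i$th query, so Theorem \ref{thm main} applies.\qed

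\section{Proofs for Section \ref{sec upper}}

\subsection{Proof of Theorem \ref{thm upper}}

Set
\[
B=\max\{1,\lfloor s/(2\nu)\rfloor\},\qquad D=\lfloor d/3\rfloor,\qquad g=\lfloor\eta D\rfloor.
\]
Then $B\geq(s+1)/(4\nu)$, $g\geq1$ and $g\geq\eta d/12$. If $B>n$, the state can hold the whole context, so assume $B\leq n$. Draw a hash function $h$ from keys to $[B]\times[D]$ from a universal family. Any two distinct keys then collide with probability at most $1/(BD)$.

\smallskip
\noindent\textbf{The scan.} For the $j$th complete block of $B$ pairs, define a table $T_j$ with $B\times D$ cells. Each cell holds three integers: the number of pairs in the block whose keys hash to it, the sum of those keys, and the sum of their values. These integers are smaller than $n2^\nu\leq2^p$. Put $T_j=0$ for $j\leq0$.

Suppose first that $B\geq2$. The state stores the latest $2B$ pairs, using $2B\nu\leq s$ bits. At position $jB+r$, with $j\geq0$ and $r\in[B]$, the scan writes row $r$ of $T_j$. This takes $3D\leq d$ entries. With $j_0=\lfloor n/B\rfloor-1$, the tables $T_1,\dots,T_{j_0}$ are written in full. All later pairs are in the final state.

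\smallskip
\noindent\textbf{The filter.} Let $F_i=1$ for $i\in\{0,B,\dots,(g-1)B\}$ and $F_i=0$ otherwise. Then
\[
(F*Z)_{jB+r}=\text{row }r\text{ of }\ T_j+T_{j-1}+\dots+T_{j-g+1}.
\]
If $B=1$, the scan needs no state and writes $T_j$ at position $j$. In that case take $j_0=n$; the same sum appears in $(F*Z)_j$.

\smallskip
\noindent\textbf{The query.} Given a key $q$, first look for it in the final state. If it is absent, read the three integers in cell $h(q)$ of the summed table for each positive $j\in\{j_0,j_0-g,j_0-2g,\dots\}$. These sums partition blocks $1,\dots,j_0$ into groups. If some cell has count one and key sum $q$, output its value sum.

Such a cell contains exactly the pair with key $q$, so the output is correct. The group containing $q$ supplies such a cell unless one of its other keys collides with $q$. This has probability at most $gB/(BD)\leq\eta$.

There are at most $1+n/(gB)$ groups, and each integer takes $\lceil\nu+\log n\rceil$ reads by binary search. The bound on $R$ follows from $gB\geq\eta d(s+1)/(48\nu)$.

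\smallskip
\noindent\textbf{Operation counts.} Writing a row takes $O(B+d)$ word operations. The convolution can be stored as it is produced, at $O(d)$ operations per position, through
\[
(F*Z)_t=(F*Z)_{t-B}+Z_t-Z_{t-gB}.
\]
The query searches at most $2B$ buffered pairs and fetches three stored numbers per group. Finally, taking $g=1$ removes the convolution and uses at most $1+n/B$ groups. This is the construction mentioned after Proposition \ref{prop local}.\qed

\subsection{Proof of Proposition \ref{prop local}}

We may assume $(s+1)R\leq n$. Use the setup of Appendix \ref{app prelim} with $B=\lceil\sqrt{(s+1)n/R}\,\rceil$. Let $E$ consist of the exit states of all scans from all blocks and the outcomes of the landmark reads. Then $H(E)\leq ms+S$.

Each read involves one row, so each event $\{E=e\}$ is a product of conditions on the individual blocks. The blocks are therefore independent given $E$. Let $X^{(j)}$ be obtained from $X$ by resampling $Y_j$ from its law given $E$. Then $X^{(j)}$ has the same law as $X$. It also produces the same record, and the same cache outside block $j$. Moreover,
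\[
\sum_jI(Y_j;X^{(j)})\leq\sum_jI(Y_j;E)\leq ms+S.
\]

Let $f(x,j,X^{(j)})$ indicate that the model, run on context $X^{(j)}$ and the key of $x$, either accepts $x$ or inspects block $j$ in the query phase. If it does not inspect block $j$, its query phase on $X$ is identical. Hence
\[
\Acc\leq\E f(x_{t_\star},J,X^{(J)}).
\]
On the other hand, $x'$, $J$ and $X^{(J)}$ are mutually independent. The query inspects at most $R$ blocks, so
\[
\E f(x',J,X^{(J)})\leq\Acc_0+RB/n.
\]
Lemma \ref{lem dec} now gives
\[
\sqrt{\Acc}\leq\sqrt{\Acc_0}+\sqrt{RB/n}+\sqrt{2s/B}+\sqrt{S/n}.
\]
Both $RB/n$ and $2s/B$ are at most $2\sqrt{(s+1)R/n}$, which proves the claim.\qed

\end{document}
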